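\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{Cranial Bandeau Remodeling in Close to the Time\\ Needed to Read the Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Surgery for {\em craniosynostosis} bends a strip of forehead bone at a few points until it fits a template. Drake et al.\ modelled the choice of these points as a curve reshaping problem. They solved it in time $O(kN^3)$, where $k$ is the number of cuts and $N$ is the product of the numbers of sample points on the two curves. The Bellman--Ford recurrence needs $O(kN^2)$, while the table of costs has $\Theta(N^2)$ entries.

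We close most of this gap when $k$ is a small power of $N$. For arbitrary nonnegative real costs and $k<N^{\eta}$, we find an optimal solution in expected time $N^{2+O(\eta^2\log^2(1/\eta))}$ instead of $N^{2+\eta}$. For $k=N^{o(1)}$ the time is $N^2k^{o(1)}$. We also give a deterministic $(1+\varepsilon)$-approximation with exactly $k$ cuts in time $N^{2+o(1)}/\varepsilon$; with recent bounds on rectangular matrix multiplication, it applies to every $k$. Finally, we show that $\Omega(N^2)$ time is necessary for any approximation ratio.

{\small\textbf{Keywords:} Surgical planning, Dynamic programming, Min-plus product, Fine-grained complexity}
\end{abstract}

\section{Introduction}

In craniosynostosis, the bones of an infant's skull join too early and the head grows into an abnormal shape. A common operation takes out the {\em bandeau}, a strip of bone above the eyes, weakens it with a few incisions, and bends it onto a template. The fit depends on where the incisions are made.

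Drake et al.~\cite{source} turned this choice into an optimization problem. The bandeau and the template are curves, sampled at point sets $P$ and $Q$. One cuts the first curve $k$ times and clamps the pieces to the second, paying for each piece a cost supplied by an oracle. The problem is strongly NP-hard if the pieces may be rearranged. In the actual operation they keep their order, and for that case the main algorithmic result of~\cite{source} (Theorem~3.1 and Corollary~3.2 there) is a dynamic program with running time $O(k|P|^3|Q|^3)$.

This paper asks how fast that case can be solved. Throughout we write $N=|P||Q|$. There are $\Theta(N^2)$ ways to choose one piece and its two clamps, so $N^2$ is the size of the cost table and is the natural target.

\subsection{Related Work}

The later work on this application that we know of concerns other questions. Drygala~\cite{drygala} studies hardness and heuristics with rearrangement, and Rundstr\"om~\cite{rundstrom} studies integer programming and local ratio methods.

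Without rearrangement, the problem asks for a cheapest path with exactly $k+1$ arcs in a dense acyclic graph on $N$ vertices. The Bellman--Ford recurrence therefore solves it in time $O(kN^2)$, and we treat this as the bound to beat. Kociumaka and Polak~\cite{kp} showed that Bellman--Ford is optimal for hop-bounded paths under the all-pairs shortest paths (APSP) hypothesis.

Alman and Vassilevska Williams~\cite{av} recently refuted that hypothesis. Starting from an identity of Sch\"onhage~\cite{schonhage}, they preprocess two thin matrices in less time than it takes to write down their product, so that single entries can then be retrieved quickly. Their results have since been simplified and improved~\cite{kl,sy,bg}, and derandomized for real inputs~\cite{cimy,ez}. Applied to $k\times k$ blocks, a $(\min,+)$ product algorithm with exponent $3-\gamma$ gives time $O(N^2k^{1-\gamma})$ for our problem, which leaves a fixed power of $k$. Williams' earlier method~\cite{williams} computes thin $(\min,+)$ products with polylogarithmic overhead, but only up to inner dimension $2^{\Theta(\sqrt{\log N})}$.

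Our exact algorithm follows the strategy of~\cite{av}, and Lemma~\ref{lem:identity} below generalizes the cancellation in Sch\"onhage's identity. Their construction has adjustable parameters, and we do not claim that a factor $k^{\varepsilon}$ for sufficiently small $k$ is beyond its reach. We know of no published bound with the nearly quadratic rate in $\eta$ proved here. To obtain it we build the identity from a combinatorial design~\cite{nw}, used in the manner of the bounded matching vectors of Dvir, Gopalan and Yekhanin~\cite{dgy}. Bringmann and Gorbachev~\cite{bg} use designs in a different cancellation, for three-wise matrix products. The passage from real numbers to counting uses Fredman's trick~\cite{fredman}, as in~\cite{cvx,cimy}. Our approximation algorithm rounds long arcs more coarsely than short ones, an idea used for restricted shortest paths by Ashvinkumar, Bernstein and Karczmarz~\cite{abk}.

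\subsection{Our Contributions and Outline}

Section~\ref{sec:model} recalls the model. Section~\ref{sec:dp} contains our main result, an exact algorithm with expected running time
\[
O\big(N^2\,(k+1)^{O(\log^2\lambda/\lambda)}\log^{11}(k+1)\big),\qquad \lambda=\frac{\log N}{\log(k+1)} .
\]
Like the algorithm of~\cite{source}, it treats the cost function as a black box. The proof is self-contained. Section~\ref{sec:approx} uses the two-dimensional structure of the problem to find a $(1+\varepsilon)$-approximation with exactly $k$ cuts in time $N^{2+o(1)}/\varepsilon$. For $k+1>N^{0.321}$ this relies on a recent preprint on matrix multiplication. Section~\ref{sec:hard} proves the lower bound $\Omega(N^2)$, and shows that saving any power of $k$ for all $k$ requires a truly subcubic APSP algorithm.

\section{Computational Models}\label{sec:model}

\subsection{Curve Reshaping without Rearrangement}

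The geometry enters only through the cost oracle, so we identify $P$ with $[|P|]$ and $Q$ with $[|Q|]$, where $[n]=\{1,\dots,n\}$. For $p<p'$ in $P$ and $r<r'$ in $Q$, the oracle returns the cost $c([p,p'],r,r')\in\R_{\ge0}\cup\{\infty\}$ of clamping the piece $[p,p']$ at $r$ and $r'$. Each uncovered segment of the template costs $\delta\ge0$. For an integer $k\geq1$, the problem is
\begin{align*}\tag{CR}\label{prob:cr}
\min\ & \sum_{i=0}^{k}c([p_i,p_{i+1}],r_i,r_{i+1})+\delta(r_0-1)+\delta(|Q|-r_{k+1})\\
\text{s.t. }& 1=p_0<p_1<\dots<p_{k+1}=|P|,\qquad 1\le r_0<r_1<\dots<r_{k+1}\le|Q|.
\end{align*}
Consecutive clamps are distinct, as in the recurrence of~\cite{source}. We write $\OPT$ for the optimal value and $\kappa=k+1$ for the number of pieces. A solution exists only if $\kappa<\min(|P|,|Q|)$, so we assume this. In particular $2\le\kappa\le\sqrt N$.

As in~\cite{source}, an oracle call takes unit time. So does adding, subtracting or comparing two costs, and so does arithmetic on $O(\log N)$-bit integers. In Section~\ref{sec:approx} we also multiply costs by rationals. Logarithms are to base $2$.

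\subsection{A Path Formulation}

A \emph{state} is a pair $(p,r)\in P\times Q$. There is an \emph{arc} from $u=(p,r)$ to $v=(p',r')$ if $p<p'$ and $r<r'$, with cost $C[u,v]=c([p,p'],r,r')$. For all other pairs $C[u,v]=\infty$. Put $F[0,(1,r)]=\delta(r-1)$, and $F[0,v]=\infty$ for the remaining states. For $h\in[\kappa]$ let
\begin{equation}\label{eq:bf}
F[h,v]=\min_u\big(F[h-1,u]+C[u,v]\big).
\end{equation}
We call $h$ the \emph{layer}. By induction, $F[h,v]$ is the least cost of reaching $v$ with $h$ pieces, including the left penalty. Hence
\[
\OPT=\min_{r\in Q}\big(F[\kappa,(|P|,r)]+\delta(|Q|-r)\big).
\]
Given $F$, an optimal solution can be traced back in time $O(\kappa N)$. Evaluating \eqref{eq:bf} directly takes time $O(\kappa N^2)$. To \emph{relax} an arc $(u,v)$ is to include its term in the minimum \eqref{eq:bf} for every layer.

\section{Dynamic Programming Algorithm}\label{sec:dp}

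In this section we compute the whole table $F$ while spending much less than $\kappa$ steps on each arc.

\begin{theorem}\label{th:main}
There are absolute constants $c_2,\gamma>0$ with the following property. Let $\lambda=\log N/\log\kappa$. A randomized algorithm always returns an optimal solution of \eqref{prob:cr}, and its expected running time is
\[
O\Big(N^2\cdot\min\big\{\kappa^{c_2\log^2\lambda/\lambda}\log^{11}\kappa,\ \kappa^{1-\gamma}\big\}\Big).
\]
\end{theorem}

We first write an inner product as a few entries of a small shared table, minus a much shorter inner product. Iterating gives a data structure for inner products. With it we find, for each arc, the layer in which that arc is most useful. Arcs that do not beat a random sample in that layer are discarded, and we can afford to relax the rest directly.

\subsection{An Identity for Inner Products}

Fix a power of two $q\ge64$ and an integer $j\ge1$. Put
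\[
\Delta=j(q-1),\qquad K=2^{jq/64},\qquad G=\Z_q^{128\Delta}.
\]
The first lemma provides $K^2$ subgroups of $G$, each with its own characters. These characters take every frequency on their own subgroup, but only a few frequencies on the others.

\begin{lemma}\label{lem:design}
In time $|G|^{O(1)}$ one can construct a partition $\Z_q^j=L\,\dot\cup\,H$ with $|L|\le(q/4)^j$ and, for each $d\in[K]^2$, an injective homomorphism $\iota_d:\Z_q^j\to G$ and vectors $t_{d,\phi}\in G$ for $\phi\in\Z_q^j$, such that:
\begin{enumerate}
\item[(i)] $\ip{t_{d,\phi}}{\iota_d(\sigma)}=\ip{\phi}{\sigma}$ for all $\phi,\sigma\in\Z_q^j$;
\item[(ii)] for every $d'\ne d$ and every $\phi$ there is $\phi'\in L$ with $\ip{t_{d',\phi}}{\iota_d(\sigma)}=\ip{\phi'}{\sigma}$ for all $\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider words of length $\Delta$ over the alphabet $[128]$, and let $\ell=\lfloor\Delta/16\rfloor+1$. The fraction of words that agree with a given word in at least $\ell$ positions is at most
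\[
\binom{\Delta}{\ell}128^{-\ell}\le(e/8)^{\ell}\le2^{-\Delta/16}\le K^{-2}.
\]
A greedy search through the $128^\Delta\le|G|$ words therefore finds words $w_d$, for $d\in[K]^2$, any two of which agree in at most $\Delta/16$ positions.

Index the positions of a word by $[j]\times[q-1]$ and the coordinates of $G$ by $[j]\times[q-1]\times[128]$. Represent $\Z_q$ by $\{0,\dots,q-1\}$. Let
\begin{align*}
e_{d,i}&=\text{the indicator vector of }\{(i,z,w_d(i,z)):z\in[q-1]\},\\
t_{d,\phi}&=\text{the indicator vector of }\{(i,z,w_d(i,z)):i\in[j],\ 1\le z\le\phi_i\},
\end{align*}
and put $\iota_d(\sigma)=\sum_i\sigma_ie_{d,i}$. Then $\ip{t_{d,\phi}}{e_{d,i}}=\phi_i$. This gives (i), and (i) implies injectivity.

Let $L$ consist of the vectors whose entries have integer sum at most $\Delta/16$. For $d'\ne d$, the integers $\phi'_i=\ip{t_{d',\phi}}{e_{d,i}}$ lie in $\{0,\dots,q-1\}$ and count disjoint sets of positions where $w_d$ and $w_{d'}$ agree. Hence $\phi'\in L$, which gives (ii). Finally, since $q\ge64$,
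\[
|L|\le\binom{j+\lfloor\Delta/16\rfloor}{j}\le\big(e(1+q/16)\big)^j\le(q/4)^j.\qedhere
\]
\end{proof}

We record two consequences of the bound on $|L|$:
\begin{equation}\label{eq:gain}
|H|\ge\tfrac34q^j,\qquad \frac{2|L|^2}{|H|^2}\le\frac{32}{9}\,16^{-j}\le4^{-j}.
\end{equation}

We compute in the ring $R=\Z/(2^{jq/2}+1)$. There $q$ is invertible and $\omega=2^j$ satisfies $\omega^{q/2}=-1$. For $z\not\equiv0\pmod q$ we have
\[
\sum_{i=0}^{q-1}\omega^{zi}=\prod_{i=0}^{\log q-1}\big(1+\omega^{z2^i}\big)=0,
\]
because one of the exponents $z2^i$ is an odd multiple of $q/2$. So Fourier inversion and Parseval's identity on powers of $\Z_q$ hold over $R$. Put $M=|G|/q^j$ and $T=KM$.

\begin{lemma}\label{lem:identity}
There are sets $S_{ab}\subseteq G\times G$ of size $q^{2j}$, for $a,b\in[T]$, with the following property. From vectors $X_1,\dots,X_T\in R^{H\times H}$ alone one can compute a function $x:G\times G\to R$ and vectors $X^{ab}\in R^{L\times L}$, and from $Y_1,\dots,Y_T\in R^{H\times H}$ alone a function $y$ and vectors $Y^{ab}$ of the same kind, so that for all $a,b$
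\begin{equation}\label{eq:identity}
\ip{X_a}{Y_b}=q^{-2j}\sum_{(\xi,\zeta)\in S_{ab}}x(\xi,\zeta)\,y(\xi,\zeta)\;-\;\ip{X^{ab}}{Y^{ab}}.
\end{equation}
All of these objects can be computed with $|G|^{O(1)}$ operations.
\end{lemma}

\begin{proof}
Identify $[T]$ with $[K]\times[M]$. For each $d=(d_1,d_2)\in[K]^2$, number the $M$ cosets of the image of $\iota_d$, and let $[\xi]_d\in[M]$ be the number of the coset containing $\xi$. Define
\begin{align*}
x(\xi,\zeta)&=\sum_{d\in[K]^2}\ \sum_{\phi,\psi\in H}X_{(d_1,[\xi]_d)}(\phi,\psi)\;\omega^{-\ip{t_{d,\phi}}{\xi}+\ip{t_{d,\psi}}{\zeta}},\\
y(\xi,\zeta)&=\sum_{d\in[K]^2}\ \sum_{\phi,\psi\in H}Y_{(d_2,[\zeta]_d)}(\phi,\psi)\;\omega^{\ip{t_{d,\phi}}{\xi}-\ip{t_{d,\psi}}{\zeta}}.
\end{align*}
Now fix $a=(d_1,\rho_1)$ and $b=(d_2,\rho_2)$, and put $d=(d_1,d_2)$. Let $\xi_0$ and $\zeta_0$ be fixed representatives of the cosets numbered $\rho_1$ and $\rho_2$ for this $d$. Let $S_{ab}$ be the product of these two cosets. Its points are $(\xi,\zeta)=(\xi_0+\iota_d(\sigma),\zeta_0+\iota_d(\tau))$ with $\sigma,\tau\in\Z_q^j$. On $S_{ab}$ there are unique expansions
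\[
x=\sum_{\phi,\psi\in\Z_q^j}\hat x(\phi,\psi)\,\omega^{-\ip\phi\sigma+\ip\psi\tau},\qquad
y=\sum_{\phi,\psi\in\Z_q^j}\hat y(\phi,\psi)\,\omega^{\ip\phi\sigma-\ip\psi\tau}.
\]
By Parseval's identity, $q^{-2j}\sum_{S_{ab}}xy=\sum_{\phi,\psi}\hat x(\phi,\psi)\hat y(\phi,\psi)$.

Consider first the summands of $x$ and $y$ with index $d$. On $S_{ab}$ we have $[\xi]_d=\rho_1$ and $[\zeta]_d=\rho_2$. By Lemma~\ref{lem:design}(i), these summands contribute only to frequencies $(\phi,\psi)\in H\times H$. There they contribute $\theta X_a(\phi,\psi)$ to $\hat x$ and $\theta^{-1}Y_b(\phi,\psi)$ to $\hat y$, where $\theta=\omega^{-\ip{t_{d,\phi}}{\xi_0}+\ip{t_{d,\psi}}{\zeta_0}}$.

Next consider a summand of $x$ with index $d'\ne d$. Its coefficient does not depend on $\zeta$. By Lemma~\ref{lem:design}(ii), the summand is a function of $\sigma$ times $\omega^{\ip{\psi'}{\tau}}$ for some $\psi'\in L$. So it contributes to $\hat x$ only on $\Z_q^j\times L$. Symmetrically, a summand of $y$ with index $d'\ne d$ contributes to $\hat y$ only on $L\times\Z_q^j$.

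It follows that $\hat x$ vanishes on $L\times H$, that $\hat y$ vanishes on $H\times L$, and that the sum of $\hat x\hat y$ over $H\times H$ is $\ip{X_a}{Y_b}$. Let $X^{ab}$ and $Y^{ab}$ be the restrictions of $\hat x$ and $\hat y$ to $L\times L$. This gives \eqref{eq:identity}. Every index set above has size $|G|^{O(1)}$, so all sums can be evaluated directly.
\end{proof}

\subsection{Answering Inner Product Queries}

In \eqref{eq:identity}, the $T^2$ inner products share only $|G|^2=T^2q^{2j}/K^2$ products $x(\xi,\zeta)y(\xi,\zeta)$. We store these and treat the last term recursively.

\begin{lemma}\label{lem:ds}
There is an absolute constant $c_0\geq1$ with the following property. Let $D\ge2$, let $q$ be a power of two with $64\le q\le64\log D$, and let $n\ge D^{c_0q\log q}$. Two lists of $n$ vectors in $\{0,1\}^D$ can be preprocessed deterministically in time $O(n^2(\log D)/D)$, so that the inner product of any vector of the first list with any vector of the second can be found in time $O(D^{256(\log q)/q}\log D)$.
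\end{lemma}

\begin{proof}
Take $j=\lceil64(\log D)/q\rceil$ and $m=q/64$. Then $64\log D\le jq\le128\log D$, and so
\[
D\le K\le D^2,\qquad m\le\log D,\qquad q^{2j}\le D^{256(\log q)/q},\qquad |G|\le D^{2^{14}\log q}.
\]
Also $K\le|G|$ and $T\le|G|^2$. The modulus of $R$ is $K^{32}+1$. It exceeds $D$ and has $O(\log D)$ bits, so it suffices to compute in $R$, at unit cost per operation. For large $c_0$ we have $n\ge T^m$. Adding zero vectors, we may thus assume that $T^m$ divides $n$, at the price of at most doubling $n$.

The structure is a tree. A node at depth $i$ holds two lists of $n/T^i$ vectors over $R$ of dimension $D_i$, where $D_0=D$. If $D_i\le|H|^2$ the node is a leaf, and it answers a query directly in time $O(q^{2j})$.

Otherwise, divide both lists into blocks of $T$ vectors. Write $X_{I,a}$ for vector $a$ of block $I$ in the first list, and $Y_{J,b}$ likewise in the second. Divide the coordinates into $z=\lceil D_i/|H|^2\rceil\le2D_i/|H|^2$ groups of size $|H|^2$, padding with zeros. Apply Lemma~\ref{lem:identity} to each block and each group, and concatenate the results over the groups. For block $I$ this gives vectors $x_I(\xi,\zeta)\in R^z$ and $X_I^{ab}\in R^{z|L|^2}$, and for block $J$ it gives $y_J(\xi,\zeta)$ and $Y_J^{ab}$. Summing \eqref{eq:identity} over the groups,
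\begin{equation}\label{eq:query}
\ip{X_{I,a}}{Y_{J,b}}=q^{-2j}\sum_{(\xi,\zeta)\in S_{ab}}\ip{x_I(\xi,\zeta)}{y_J(\xi,\zeta)}-\ip{X_I^{ab}}{Y_J^{ab}}.
\end{equation}
The node stores $\ip{x_I(\xi,\zeta)}{y_J(\xi,\zeta)}$ for all $I,J,\xi,\zeta$. It has one child for each pair $(a,b)$, holding the lists $(X_I^{ab})_I$ and $(Y_J^{ab})_J$.

By \eqref{eq:gain}, $D_{i+1}=z|L|^2\le4^{-j}D_i$. Since $4^{jm}=K^2\ge D$, the depth is at most $m$. A query evaluates \eqref{eq:query} by reading $q^{2j}$ stored values and querying one child. Its total time is $O(mq^{2j})$, as claimed.

There are $T^{2i}$ nodes at depth $i$. Computing all their stored values directly takes time proportional to
\[
T^{2i}\Big(\frac{n}{T^{i+1}}\Big)^2|G|^2z=\frac{n^2q^{2j}z}{K^2}\le\frac{4n^2D}{K^2}\le\frac{4n^2}{D},
\]
where we used \eqref{eq:gain}. Over all depths this is $O(n^2(\log D)/D)$. The nodes at depth $i$ contain $2nT^{i-1}$ blocks in total. So all applications of Lemma~\ref{lem:identity} together take time $n|G|^{O(m)}=nD^{O(q\log q)}$, with absolute constants in the exponents. This is at most $n^2/D$ when $c_0$ is large enough.
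\end{proof}

\subsection{Relaxing Many Layers at Once}

Call a triple of integers $(n,s,q)$ \emph{admissible} if $s\ge2$, $q$ is a power of two with $64\le q\le512\log s$, and $n\ge s^{8c_0q\log q}$. These are the hypotheses of Lemma~\ref{lem:ds} for $D=s^8$. They imply $n\ge s^{10}$. Put
\[
\Lambda(s,q)=s^{2048(\log q)/q}\log^3s.
\]

\begin{lemma}\label{lem:thin}
Let $(n,s,q)$ be admissible, $A\in\R^{n\times s}$ and $B\in\R^{s\times n}$. The $n^2$ values $\min_h(A[u,h]+B[h,v])$ can be computed deterministically in time $O(n^2\Lambda(s,q))$.
\end{lemma}

\begin{proof}
For a pair $(u,v)$, order $[s]$ by the values $A[u,h]+B[h,v]$, breaking ties by index. Denote this order by $\prec$. For $h<h'$,
\[
h\prec h'\iff A[u,h]-A[u,h']\le B[h',v]-B[h,v].
\]
For each $h<h'$, sort the $n$ left-hand sides together with the $n$ right-hand sides, putting left-hand sides first in a tie. Cut the sorted list into $s^3$ consecutive buckets of size at most $3n/s^3$. Call $(u,v)$ \emph{exceptional} if, for some $h<h'$, its two numbers lie in the same bucket. There are at most $s^2\cdot n\cdot3n/s^3=3n^2/s$ exceptional pairs, counted with multiplicity. We list them and treat each directly in time $O(s)$. Including the sorting, this takes time $O(n^2)$.

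For every other pair, the buckets decide all comparisons. Thus the indicator $[h\prec h']$ is the inner product of two vectors in $\{0,1\}^{s^3}$, one independent of $v$ and the other independent of $u$. Indeed, take the unit vector of the bucket of $u$, and the indicator of the buckets before that of $v$ if $h<h'$, or after it if $h>h'$. For $h=h'$ take zero vectors.

Fix a balanced binary tree of intervals with root $[s]$ and singleton leaves. For $g\in[s]$ and an interval $I$ of the tree, define
\[
\mathrm{num}(g,I)=\sum_{h\in I}[h\prec g],\qquad
\mathrm{tot}(g,I)=\sum_{h\in I}\sum_{h'\in[s]}[h'\prec h]\,[h\prec g].
\]
A product of two inner products is the inner product of Kronecker products, and a sum corresponds to concatenation. So each of these at most $4s^2$ functions of $(u,v)$ is an inner product of $0/1$ vectors of dimension at most $s^8$. Build the structure of Lemma~\ref{lem:ds} with $D=s^8$ for each of them. The total time is $O(ns^{10}+n^2(\log s)/s^6)=O(n^2)$.

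Now fix a non-exceptional pair. The \emph{rank} of $h$ is the number of its predecessors under $\prec$. When $\mathrm{num}(g,I)>0$, the ratio $\mathrm{tot}(g,I)/\mathrm{num}(g,I)$ is the mean rank of the predecessors of $g$ that lie in $I$. Start with any $g$ and query its rank $\rho=\mathrm{num}(g,[s])$. If $\rho=0$, then $g$ attains the minimum. Otherwise the ratio at the root is $(\rho-1)/2$. Descend the tree, each time moving to a child of smallest ratio among those with $\mathrm{num}>0$. The ratio never increases, so the leaf reached has rank at most $(\rho-1)/2$. Make it the new $g$ and repeat.

There are $O(\log s)$ descents, each with $O(\log s)$ queries. Each query takes time $O(s^{2048(\log q)/q}\log s)$.
\end{proof}

Recurrence \eqref{eq:bf} minimizes over states, whereas Lemma~\ref{lem:thin} minimizes over layers. A standard sampling argument connects the two. It is our only use of randomness.

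\begin{lemma}\label{lem:relax}
Let $(n,s,q)$ be admissible. Let $\Phi$ be an $s\times n$ matrix and $E$ an $n\times n$ matrix, both over $\R_{\ge0}\cup\{\infty\}$. The values $\min_u(\Phi[h,u]+E[u,v])$, for all $h$ and $v$, can be computed without error in expected time $O(n^2\Lambda(s,q))$.
\end{lemma}

\begin{proof}
Replace $\infty$ by a number $Z$ larger than twice every finite entry, and at the end read results of at least $Z$ as $\infty$. Choose a uniformly random set $S\subseteq[n]$ of size $\lceil n/s\rceil$. In time $O(n^2)$ compute
\[
\Theta[h,v]=\min_{u\in S}\big(\Phi[h,u]+E[u,v]\big)
\]
for all $h,v$. Call $(u,v)$ \emph{useful} if $\Phi[h,u]+E[u,v]<\Theta[h,v]$ for some $h$, that is, if
\[
E[u,v]+\min_h\big(\Phi[h,u]-\Theta[h,v]\big)<0.
\]
One application of Lemma~\ref{lem:thin} identifies all useful pairs. Starting from $\Theta$, we include the $s$ terms of each useful pair in the minima. No other term is below $\Theta$, so the result is correct.

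Fix $(h,v)$ and sort the indices $u$ by $\Phi[h,u]+E[u,v]$. Those with a value below $\Theta[h,v]$ precede every element of $S$. Their expected number is therefore at most $(n-|S|)/(|S|+1)<s$. Hence the expected number of useful pairs is at most $s^2n$, and treating them takes expected time $O(s^3n)=O(n^2)$.
\end{proof}

\subsection{Filling the Table}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $n=\lceil\sqrt N\rceil$, and suppose that $(n,s,q)$ is admissible with $s\le\kappa$. Sort the states by first coordinate, so that all arcs point forward. Divide them into consecutive blocks of $n$ states, padding the last block with isolated states.

We process the blocks in order, and finish all layers of one block before moving on. When we reach a block $V$, the values $F[h,u]$ are known for all $h$ and all $u$ in earlier blocks. For each earlier block $U$, relax all arcs from $U$ to $V$ by $\lceil\kappa/s\rceil$ applications of Lemma~\ref{lem:relax}. Each application handles $s$ layers, with $\Phi[h,u]=F[h-1,u]$ and with $E$ the restriction of $C$ to $U\times V$; layers may be repeated to fill the last one. Then go through the states of $V$ in order and directly relax the arcs entering them from within $V$. This computes \eqref{eq:bf} exactly. The direct relaxations take time $O(\kappa nN)=O(N^2)$ in all. There are $O(N^2/n^2)$ pairs of blocks, so the expected total time is
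\begin{equation}\label{eq:total}
O\big(N^2\,(\kappa/s)\,\Lambda(s,q)\big).
\end{equation}
It remains to choose $s$ and $q$. Put $c_1=16c_0$. The condition on $n$ holds whenever $N\ge s^{c_1q\log q}$.

For the first bound, recall that $\lambda\ge2$. If $\lambda<384c_1$, direct evaluation of \eqref{eq:bf} meets the bound for $c_2\ge384c_1$. Otherwise take $s=\kappa$, and let $q$ be the largest power of two satisfying
\[
c_1q\log q\le\lambda\qquad\text{and}\qquad q\le512\log\kappa.
\]
Both conditions hold for $q=64$, so the triple is admissible. By maximality, $2q$ violates one of them.
\begin{itemize}
\item If $2c_1q\log(2q)>\lambda$, then $q\le\lambda$ gives $(\log q)/q=O(\log^2\lambda/\lambda)$.
\item If $q>256\log\kappa$, then $\kappa^{2048(\log q)/q}=q^{2048(\log\kappa)/q}\le q^8=O(\log^8\kappa)$.
\end{itemize}
In both cases \eqref{eq:total} gives the first bound.

For the second bound take $q=2^{17}$ and $s=\lfloor\kappa^{2\gamma}\rfloor$, where $2\gamma=1/(c_1q\log q)$. If $s<2^{256}$, then $\kappa$ is bounded by a constant and we evaluate \eqref{eq:bf} directly. Otherwise the triple is admissible. Since $2048(\log q)/q=17/64$, we have $\Lambda(s,q)=O(\sqrt s)$, and \eqref{eq:total} is $O(N^2\kappa^{1-\gamma})$.
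\end{proof}

Note that $\kappa^{\log^2\lambda/\lambda}=N^{(\log\lambda/\lambda)^2}$, that $(\log\lambda)/\lambda$ decreases for $\lambda\ge3$, and that $\lambda\le\log N$. This gives the following corollary.

\begin{corollary}\label{cor:main}
Problem \eqref{prob:cr} can be solved exactly in expected time
\begin{enumerate}
\item[(a)] $N^{2+O(\eta^2\log^2(1/\eta))}$ if $\kappa\le N^\eta$, for every fixed $\eta\in(0,1/3]$;
\item[(b)] $O(N^2k^\varepsilon)$ if $\kappa\le N^{c_3\varepsilon/\log^2(1/\varepsilon)}$, for every fixed $\varepsilon\in(0,1/2]$, where $c_3>0$ is an absolute constant;
\item[(c)] $O(N^2\log^{11}\kappa)$ if $\log\kappa\le\sqrt{\log N}/\log\log N$.
\end{enumerate}
\end{corollary}

\section{Approximation Algorithm for Any Number of Cuts}\label{sec:approx}

When $k$ is a large power of $N$, Theorem~\ref{th:main} saves only a small power of $k$. We now remove the dependence on $k$ altogether, at the price of a factor $1+\varepsilon$ in the objective. The number of cuts remains exactly $k$.

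Call $\alpha\in(0,1/2]$ \emph{attainable} if a product of matrices with $O(\log b)$-bit integer entries and dimensions $b$, $b$ and $\lfloor b^\alpha\rfloor$, in any order, can be computed in time $b^{2+o(1)}$. We use the following known results.

\begin{lemma}\label{lem:mm}
The value $\alpha=0.321$ is attainable~\cite{vxxz}. So is $\alpha=1/2$ (\cite{uznanski}; see \cite[Theorem~2.2]{bg}, which also credits Amanov, van den Berg and Zuiddam). For attainable $\alpha$, a $(\min,+)$ product of the same dimensions with entries in $\{0,\dots,W\}\cup\{\infty\}$, where $W\le b^{O(1)}$, can be computed in time $(W+1)b^{2+o(1)}$~\cite{agm,zwick}.
\end{lemma}

The idea is to divide $P\times Q$ into a $2^i\times2^i$ grid of cells. A solution meets only $O(2^i)$ of the $4^i$ cells. The precision needed on short arcs therefore grows slowly enough to be paid for by their small number.

\begin{theorem}\label{th:approx}
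Let $\alpha$ be attainable, $\kappa\le N^\alpha$ and $\varepsilon\in(0,1]$. A solution of \eqref{prob:cr} with cost at most $(1+\varepsilon)\OPT$ can be found deterministically in time $N^{2+o(1)}/\varepsilon$. For $\alpha=1/2$ the condition on $\kappa$ always holds.
\end{theorem}

\begin{proof}
If $\varepsilon<1/\kappa$ we evaluate \eqref{eq:bf} directly, so assume $\varepsilon\ge1/\kappa$. Let $d=\lceil\frac12\log\kappa\rceil$, so that $2^d\le\kappa\le4^d$. Halve $P$ and $Q$ into nearly equal intervals $d$ times. At depth $i\le d$ this gives $4^i$ \emph{cells}, each with at most $4N/4^i$ states. Order the four children of a cell as (low, low), (low, high), (high, low), (high, high). Arcs between different children point forward in this order. An arc has \emph{depth} $i<d$ if its ends lie in different children of one cell of depth $i$.

\emph{Order of relaxation.} We maintain a table $\tilde F$, which initially equals $F$ in layer $0$ and $\infty$ elsewhere, and we process the root cell. To process a cell of depth less than $d$, take its children $V$ in order; relax all arcs from the earlier children into $V$, and then process $V$. To process a cell of depth $d$, go through its states by first coordinate and directly relax the arcs entering them from within the cell. By induction, arcs entering a cell from outside are relaxed before it is processed, and arcs inside it are relaxed while it is processed. So every arc $(u,v)$ is relaxed once, at a time when $\tilde F[\cdot,u]$ is final.

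\emph{Rounding.} Suppose we know $\Gamma$ with $0<\OPT\le\Gamma\le2\,\OPT<\infty$. Put
\[
\mu_i=\frac{\varepsilon\Gamma}{8d\,2^i}.
\]
When relaxing arcs of depth $i$, treat values $\tilde F[h-1,u]$ and $C[u,v]$ above $2\Gamma$ as $\infty$, and round the others up to multiples of $\mu_i$. Relaxations inside cells of depth $d$ are exact.

Each finite $\tilde F[h,v]$ with $h\ge1$ is at least $\tilde F[h-1,u]+C[u,v]$ for some $u$. So tracing back gives a solution with exactly $\kappa$ pieces whose cost is at most the computed value.

Conversely, consider an optimal path. An arc of depth $i$ crosses one of the $2^i$ dividing points of $P$, or one of the $2^i$ dividing points of $Q$, that are introduced in passing to depth $i+1$. The path crosses each such point at most once, so it has at most $2^{i+1}$ arcs of depth $i$. Each adds a rounding error of at most $2\mu_i$, for a total of at most
\[
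\sum_{i=0}^{d-1}2^{i+1}\cdot2\mu_i=\varepsilon\Gamma/2\le\varepsilon\,\OPT.
\]
By induction along the path, the table value at each of its states, in the corresponding layer, is at most the cost so far plus the error so far. This is at most $2\Gamma$, so nothing on the path is discarded. The solution found therefore costs at most $(1+\varepsilon)\OPT$.

\emph{Running time.} The cells of depth $d$ take time $O(4^d\kappa(N/4^d)^2)=O(N^2)$. A cell of depth $i<d$ needs six $(\min,+)$ products of a $\kappa\times b$ matrix with a $b\times b$ matrix, where $b=\lceil4N/4^i\rceil\ge\sqrt N$. In units of $\mu_i$ the finite entries are integers of size $O(d\,2^i/\varepsilon)$. Split the $\kappa$ rows into strips of $\lfloor b^\alpha\rfloor$ rows. As $\kappa\le N^\alpha$ and $\alpha\le1/2$, there are $O(4^{\alpha i})=O(2^i)$ strips. By Lemma~\ref{lem:mm}, the total time at depth $i$ is
\[
4^i\cdot2^i\cdot\frac{d\,2^i}{\varepsilon}\cdot\Big(\frac{N}{4^i}\Big)^2N^{o(1)}=\frac{N^{2+o(1)}}{\varepsilon}.
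\]
There are $O(\log N)$ depths.

\emph{Finding $\Gamma$.} The objective is a sum of $\kappa+2$ nonnegative terms. Let $\beta$ be the minimum, over all solutions, of the largest term. Then $\beta\le\OPT\le(\kappa+2)\beta$. To compare $\beta$ with a threshold, replace the costs and penalties up to the threshold by $0$ and the others by $\infty$, and run the procedure above. No rounding is needed, so the test is exact and takes time $N^{2+o(1)}$. Binary search over the $O(N^2)$ candidate values finds $\beta$. If $\beta=\infty$, every solution is optimal. If $\beta=0$, the test yields a solution of cost $0$. Otherwise one of the values $\Gamma=2^\ell\beta$, for $0\le\ell\le\lceil\log(\kappa+2)\rceil$, lies between $\OPT$ and $2\,\OPT$. We try them all and keep the cheapest solution found.
\end{proof}

\section{Hardness in Model without Rearrangement}\label{sec:hard}

We now show that the factor $N^2$ is unavoidable, and explain why the factor $k$ is difficult to remove. Both facts come from one reduction. In the \emph{minimum-weight triangle} problem we are given nonnegative matrices $A$, $E$ and $B$, and we seek $\min_{h,u,v}(A[h,u]+E[u,v]+B[v,h])$. As in the reduction of Kociumaka and Polak~\cite{kp}, a path will remember the index $h$ through the number of arcs it has used.

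\begin{theorem}\label{th:lower}
Let $2\le k\le\min(|P|,|Q|)/4$.
\begin{enumerate}
\item[(a)] Any algorithm for \eqref{prob:cr} that achieves a finite approximation ratio with probability at least $2/3$ makes $\Omega(N^2)$ oracle calls in expectation on some instance with these values of $|P|$, $|Q|$ and $k$.
\item[(b)] If instances with $|P|=|Q|=4k$ can be solved exactly in time $O(N^2k^{1-\gamma})$, where $0<\gamma\le1$, then minimum-weight triangle on $n\times n$ matrices can be solved in time $O(n^{3-\gamma/2})$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $U$ and $V$ be the sets of states in
\[
\Big(\tfrac{|P|}4,\tfrac{|P|}2\Big]\times\Big(\tfrac{|Q|}4,\tfrac{|Q|}2\Big]\qquad\text{and}\qquad\Big(\tfrac{|P|}2,\tfrac{3|P|}4\Big]\times\Big(\tfrac{|Q|}2,\tfrac{3|Q|}4\Big]
\]
respectively. Each has at least $N/64$ elements. For $0\le h\le k-2$ let $a_h=(1+h,1+h)$ and $b_h=(|P|-h,|Q|-h)$. Set $\delta=0$, and give cost $0$ to the arcs $(a_h,a_{h+1})$ and $(b_{h+1},b_h)$ for $h<k-2$. For $u\in U$, $v\in V$ and $0\le h\le k-2$, put
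\[
C[a_h,u]=A[h,u],\qquad C[u,v]=E[u,v],\qquad C[v,b_{k-2-h}]=B[v,h].
\]
These pairs are arcs because $4k\le\min(|P|,|Q|)$. All other arcs cost $\infty$.

A solution of finite cost must visit $a_0,\dots,a_h,u,v,b_{h'},\dots,b_0$ for some $h,h',u,v$. It has $h+h'+3=k+1$ arcs, so $h'=k-2-h$. Conversely, every such path is a solution. Hence
\[
\OPT=\min_{h,u,v}\big(A[h,u]+E[u,v]+B[v,h]\big).
\]

For (a), let $A$ and $B$ be zero and let $E$ have entries in $\{0,1\}$. An approximate solution reveals whether $E$ has a zero entry. This is the OR function on $|U||V|=\Omega(N^2)$ bits, whose randomized query complexity is linear.

For (b), take $k=\lceil\sqrt n\rceil+1$. Then $|U|=|V|=k^2\ge n$ and $N=O(n)$. Pad the matrices with $\infty$, and split the $n$ values of $h$ into $O(\sqrt n)$ groups of $k-1$. Solving one instance for each group takes time $O(\sqrt n\cdot n^2\cdot n^{(1-\gamma)/2})=O(n^{3-\gamma/2})$.
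\end{proof}

A truly subcubic algorithm for minimum-weight triangle gives one for APSP with polynomially bounded integer weights~\cite{vw}. So saving a power of $k$ over Bellman--Ford for all $k$ is at least as hard as refuting the APSP hypothesis. Part (a) gives the following.

\begin{corollary}
Let $2\le k\le\min(|P|,|Q|)/4$. In the oracle model, the running time of Theorem~\ref{th:main} is optimal up to a factor $O(k^{\varepsilon})$, for every fixed $\varepsilon>0$, when $k=N^{o(1)}$. It is optimal up to a factor $O(\log^{11}\kappa)$ in the range of Corollary~\ref{cor:main}(c). For fixed $\varepsilon$, the running time of Theorem~\ref{th:approx} is optimal up to a factor $N^{o(1)}$.
\end{corollary}

\section{Conclusion}

We have lowered the time for optimal bandeau reshaping from $O(kN^3)$ to $N^2k^{o(1)}$ when $k=N^{o(1)}$, with an explicit trade-off when $k$ is a power of $N$. Near-optimal plans can be found in time almost linear in the size of the cost table. These are asymptotic results with very large constants. For the instances in~\cite{source}, which have about $200$ points per curve and few cuts, direct evaluation of \eqref{eq:bf} remains the method to use.

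We do not know whether the exact problem can be solved in time $N^{2+o(1)}$ when $k$ is a fixed positive power of $N$, or whether the sampling in Lemma~\ref{lem:relax} can be avoided at the same cost. Our lower bound also uses the full freedom of the oracle. The area-based cost of~\cite{source} may admit algorithms that inspect only a small part of the table.

\end{document}
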